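# A short proof of strong consistency for histogram unfolding of a Poisson intensity function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szkutnik (2000, Theorem 1) gave conditions on the bins and on an approximate folding matrix under which quasi-maximum likelihood histogram estimators of an indirectly observed Poisson intensity are strongly $L^2$-consistent. A short proof of this theorem is given under the original assumptions, in continuous time and with possibly random times of rebinning. A deterministic inequality reduces the problem to the Euclidean norm of the centred bin counts, and one exponential moment controls that norm. No covering argument or fluctuation inequality is needed. The proof also yields an almost sure error bound and a weaker requirement on the accuracy of the folding matrix.

**Key words:** Poisson process, unfolding, quasi-maximum likelihood, histogram sieve, strong consistency

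## 1 Introduction

Let $E_0$ be a metric space with Borel $\sigma$-algebra $\mathscr B_0$ and a measure $\mu$. During an observation time $t$, points are emitted in $E_0$ according to a Poisson process with mean measure $tf\,d\mu$, where $f\ge0$ is unknown. Each point is either lost or moved to a measurable space $(E_1,\mathscr B_1)$, as prescribed by a substochastic kernel $K$. The points registered up to time $t$ form a Poisson process $N_t$ on $E_1$ with mean measure $t\nu$, where

$$\nu(B)=\int_{E_0}K(x,B)f(x)\,\mu(dx).$$

In particular, $N_t(B)$ is nondecreasing in $t$. The unfolding problem is to recover $f$ from $N_t$ when only an approximate, discretized version of $K$ is available.

Szkutnik (1996) treated this problem for fixed bins. The main theorem of Szkutnik (2000) establishes strong $L^2$-consistency when the bins shrink as $t$ grows. Its proof, which follows Pfaff (1982), controls the likelihood uniformly over the parameter set. That set is cut into shells and each shell is covered with small balls. The oscillation on each ball is then bounded by a fluctuation inequality, using moments whose order grows with the number of bins. This takes six lemmas, a proposition and a corollary. The theory was later carried over to B-spline sieves (Szkutnik (2005, 2007)). We have not been able to examine the proofs in those two papers, and we know of no shorter published proof of the theorem.

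The proof given here compares the likelihood at just two points, the estimate and the target. The only random quantity left after this comparison is the norm of the centred counts, which does not involve the parameter. Two elementary lemmas then suffice.

Both lemmas use known ideas. Bounding a log-likelihood ratio by means of $\log x\le2(\sqrt x-1)$ is the usual first step towards Hellinger consistency (van de Geer (2000), Ch. 4). For Poisson data, Werner and Hohage (2012) separate a deterministic error analysis from a concentration bound, which in their case is uniform over a Sobolev ball. Moore and Davenport (2018) bound the error in correctly specified linear Poisson models through strong convexity. The hyperbolic cosine of a norm is the device of Pinelis and Sakhanenko (1986) and Pinelis (1994) for obtaining dimension-free bounds. Our inequality (6) is a Poisson version of theirs, and it has a very short proof because the counts are independent.

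We now fix the discrete model. Take measurable partitions $E_0=A_1\cup\dots\cup A_n$ and $E_1=B_1\cup\dots\cup B_m$, and define vectors $\theta^0\in\mathbb R^n$ and $g^0,\bar n\in\mathbb R^m$ by

$$\theta^0_j=\frac1{\mu(A_j)}\int_{A_j}f\,d\mu,\qquad g^0_i=\nu(B_i),\qquad n_i=N_t(B_i).$$

Given an $m\times n$ matrix $C$, which approximates the folding, and a parameter set $\Theta_n\subset\mathbb R^n$, the working likelihood is

$$P^t_g(\bar n)=\prod_{i=1}^m\frac{(tg_i)^{n_i}}{n_i!}e^{-tg_i},\qquad g=C\theta,\quad\theta\in\Theta_n.\tag{1}$$

The true vector $g^0$ need not belong to $C\Theta_n$. For a tolerance $\gamma=\gamma(t)\in(0,1]$, a statistic $\hat\theta_t\in\Theta_n$ is a *quasi-maximum likelihood* (QML) estimator if

$$P^t_{C\hat\theta_t}(\bar n)\ge\gamma\sup_{\theta\in\Theta_n}P^t_{C\theta}(\bar n).\tag{2}$$

The histogram estimator and its target are

$$\hat f_t=\sum_{j=1}^n\hat\theta_{t,j}\mathbf 1_{A_j},\qquad f_t=\sum_{j=1}^n\theta^0_j\mathbf 1_{A_j}.$$

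As in Szkutnik (2000), one moves through a given sequence of discretized models as $t$ grows. The times at which the partitions change may depend on the observations, but consecutive changes are at least some $\delta>0$ apart.

Section 2 states the theorem and the error bound that comes with the new proof. Section 3 contains the proofs.

## 2 Consistency for general and projection-type approximations

The dependence of $m$, $n$, $C$, $\theta^0$ and $g^0$ on $t$ is suppressed. We write $\|\cdot\|$ for the Euclidean norm and put

$$g^*=C\theta^0,\qquad\lambda=\lambda_{\min}(C^TC),$$

where $\lambda_{\min}$ denotes the smallest eigenvalue. Limits are taken as $t\to\infty$. The symbol $\asymp$ means that the ratio of the two sides eventually lies between two positive constants, which do not depend on the bin or on $\theta$.

**Theorem 1** (Szkutnik (2000))**:** *Consider a sequence of models (1) with $\theta^0\in\Theta_n$, and let $\hat\theta_t$ satisfy (2). Suppose that:*

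A1. *$E_0$ is compact, $\mu$ is finite and $f\in L^2(E_0,\mathscr B_0,\mu)$.*

A2. *$m\ge n$ and $\log\gamma^{-1}=O(m\log mt)$.*

A3. *$\max_j\operatorname{diam}(A_j)\to0$.*

A4. *$\mu(A_j)\asymp n^{-1}$ for $j=1,\dots,n$.*

A5. *$g_i^0\asymp m^{-1}$ and $(C\theta)_i\asymp m^{-1}$ for $i=1,\dots,m$ and $\theta\in\Theta_n$.*

A6. *$\|g^*-g^0\|=o(\sqrt m\,n\lambda)$, $m=o(t)$, and $n^{-1}=O(t^\beta\lambda)$ for some $0<\beta<1$.*

*Then $\|\hat f_t-f\|_{L^2}\to0$ almost surely.*

*Proof:* see section 3.

The same proof gives a quantitative statement.

**Theorem 2:** *In the setting of Theorem 1, assume A1–A5, $m=o(t)$, and $\lambda>0$ for large $t$. Then, almost surely,*

$$\|\hat f_t-f_t\|_{L^2}^2=O\left(\frac{\log^2t}{tn\lambda}+\frac{\|g^*-g^0\|^2}{n\lambda}\right).\tag{3}$$

*Consequently, $\|\hat f_t-f\|_{L^2}\to0$ almost surely if, in addition,*

$$\log^2t=o(tn\lambda)\qquad\text{and}\qquad\|g^*-g^0\|^2=o(n\lambda).\tag{4}$$

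*Proof:* see section 3.

To compare (4) with A6, consider the projection-type approximations of Szkutnik (2000, section 2). There $d\nu=\mathscr Kf\,d\mu_1$ for a bounded linear operator $\mathscr K:L^2(\mu)\to L^2(\mu_1)$, the entries of $C$ are $\int_{B_i}\mathscr K\mathbf 1_{A_j}\,d\mu_1$, and $\max_i\mu_1(B_i)=O(m^{-1})$. Since $g_i^*-g_i^0=\int_{B_i}\mathscr K(f_t-f)\,d\mu_1$, the Cauchy–Schwarz inequality gives

$$\|g^*-g^0\|^2=O(m^{-1})\,\|f_t-f\|_{L^2}^2.$$

Suppose that $\|f_t-f\|_{L^2}=O(n^{-1/d})$ and $mn\lambda\asymp n^{-b}$. This estimate yields the first part of A6 when $b<1/d$, and the second part of (4) when $b<2/d$. The wider range contains the values provisionally assumed in that paper for the Wicksell problem ($d=1$, $b=1$) and for emission tomography ($d=2$, $b=1/2$). An application to either problem would still require checking that decay rate and the remaining assumptions, which we do not do here.

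## 3 Auxiliary results and proofs

The first lemma is deterministic.

**Lemma 1:** *Let $g,g^*\in[c_1,c_2]^m$ with $c_1>0$, and put $y=\bar n/t$. If $P_g^t(\bar n)\ge\gamma P_{g^*}^t(\bar n)$, then*

$$\|g-g^*\|^2\le\frac{16c_2}{c_1}\|y-g^*\|^2+\frac{8c_2}{t}\log\gamma^{-1}.$$

*Proof:* Put $u_i=\sqrt{g_i}-\sqrt{g_i^*}$. Then $\log(g_i/g_i^*)\le2u_i/\sqrt{g_i^*}$ and $g_i-g_i^*=2u_i\sqrt{g_i^*}+u_i^2$. Since $y_i\ge0$,

$$
\begin{aligned}
\frac{\log\gamma}{t}&\le\sum_{i=1}^m\left[y_i\log\frac{g_i}{g_i^*}-(g_i-g_i^*)\right]\\
&\le\sum_{i=1}^m\left[2u_i\frac{y_i-g_i^*}{\sqrt{g_i^*}}-u_i^2\right]
\le\frac2{c_1}\|y-g^*\|^2-\frac12\sum_{i=1}^mu_i^2,
\end{aligned}
$$

where the last step uses $2uv\le u^2/2+2v^2$. It remains to note that $(g_i-g_i^*)^2\le4c_2u_i^2$. $\square$

The second lemma contains all the probability that is needed.

**Lemma 2:** *Let $\nu$ be finite and let $\Pi_1,\Pi_2,\dots$ be nonrandom finite measurable partitions of $E_1$. Put*

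$$M_t(B)=N_t(B)-t\nu(B),\qquad S_\ell(t)=\Big(\sum_{B\in\Pi_\ell}M_t(B)^2\Big)^{1/2}.$$

*Then $\max_{\ell\le t^2}S_\ell(t)=O(\sqrt t\,\log t)$ almost surely.*

*Proof:* The function $x\mapsto\cosh\sqrt x=\sum_{r\ge0}x^r/(2r)!$ is convex on $[0,\infty)$. Hence

$$\cosh\sqrt{u^2+v^2}\le\tfrac12\big[\cosh(u+v)+\cosh(u-v)\big]=\cosh u\,\cosh v.\tag{5}$$

For an integer $k\ge1$ and $s=\pm k^{-1/2}$, we have $e^s-1-s\le s^2$, so that

$$\mathrm E\,e^{sM_k(B)}=\exp\big[k\nu(B)(e^s-1-s)\big]\le e^{\nu(B)}.$$

Repeated use of (5) and the independence of counts in disjoint sets give

$$\mathrm E\cosh\frac{S_\ell(k)}{\sqrt k}\le\prod_{B\in\Pi_\ell}\mathrm E\cosh\frac{M_k(B)}{\sqrt k}\le e^{\nu(E_1)}.\tag{6}$$

Therefore $W=\sum_{\ell,k\ge1}(\ell k)^{-2}\cosh\big(S_\ell(k)/\sqrt k\big)$ has finite mean and is finite almost surely. As $e^x\le2\cosh x$,

$$S_\ell(k)\le\sqrt k\,\log(2W\ell^2k^2)\qquad\text{for all integers }\ell,k\ge1.\tag{7}$$

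For $k\le t\le k+1$, monotonicity of the counts gives $M_k(B)-\nu(B)\le M_t(B)\le M_{k+1}(B)+\nu(B)$. By the triangle inequality,

$$S_\ell(t)\le S_\ell(k)+S_\ell(k+1)+\nu(E_1),$$

and the claim follows from (7). $\square$

*Proof of Theorem 1:* By A1, $\nu$ is finite. Let $\Pi_1,\Pi_2,\dots$ be the successive partitions of $E_1$. The one in use at time $t$ has index at most $2+t/\delta$, however the times of change are chosen. This is less than $t^2$ for large $t$, so Lemma 2 shows that, almost surely,

$$\|\bar n/t-g^0\|^2=O(t^{-1}\log^2t).\tag{8}$$

Fix an outcome for which (8) holds. The rest of the proof is deterministic.

By A5, for large $t$ the vectors $g^0$, $g^*$ and $C\hat\theta_t$ lie in a cube $[c_1,c_2]^m$ with $c_1\asymp c_2\asymp m^{-1}$. Since $\theta^0\in\Theta_n$, condition (2) allows us to apply Lemma 1 with $g=C\hat\theta_t$. By A2 and $m=o(t)$, the last term in that lemma is $O(t^{-1}\log t)$. Together with (8), this gives

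$$\lambda\|\hat\theta_t-\theta^0\|^2\le\|C\hat\theta_t-g^*\|^2=O\big(t^{-1}\log^2t+\|g^*-g^0\|^2\big).$$

By A4, $\|\hat f_t-f_t\|_{L^2}^2=O(n^{-1})\|\hat\theta_t-\theta^0\|^2$. Since A6 forces $\lambda>0$ for large $t$, we obtain (3).

Both terms in (3) tend to zero. The first is $O(t^{\beta-1}\log^2t)$ by A6. For the second, A5 gives $\|g^*-g^0\|\le\sqrt m\,c_2=O(m^{-1/2})$. Using this for one factor and A6 for the other,

$$\|g^*-g^0\|^2=O(m^{-1/2})\cdot o(\sqrt m\,n\lambda)=o(n\lambda).$$

It remains to show that $f_t\to f$. We use the standard approximation argument, which also underlies Lemma 6 of Szkutnik (2000). Averaging over the bins $A_j$ is a linear contraction in $L^2$. It changes the values of a continuous function $\varphi$ by at most $\omega_\varphi(\max_j\operatorname{diam}A_j)$, where $\omega_\varphi$ is the modulus of continuity. Thus

$$\|f_t-f\|_{L^2}\le2\|f-\varphi\|_{L^2}+\mu(E_0)^{1/2}\,\omega_\varphi\big(\max_j\operatorname{diam}A_j\big).$$

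The last term tends to zero by A3 and compactness. The first can be made arbitrarily small, because continuous functions are dense in $L^2$ of a finite Borel measure on a compact metric space. $\square$

*Proof of Theorem 2:* The derivation of (3) above used A6 only through $m=o(t)$ and $\lambda>0$, and the proof of $f_t\to f$ did not use it. Under (4), both terms in (3) tend to zero. $\square$

*Remark:* The passage from integer to real $t$ in Lemma 2 also repairs a step of the original proof. Lemma 5 of Szkutnik (2000) asserts that a right-continuous process $\xi$ tends to zero almost surely if $\mathrm P(|\xi(t)|>\varepsilon)$ decays exponentially in a power of $t$ for each $\varepsilon>0$. Its proof intersects almost sure events over an uncountable family of sequences, and the assertion fails in general.

For a counterexample, let $U$ be uniform on $[0,1)$ and let $\xi$ be the indicator function of $\bigcup_{k\ge1}[k+U,\,k+U+e^{-2k})$. Then $\xi$ is right-continuous and $\mathrm P(\xi(t)\ne0)\le2e^{-2(t-2)}$, yet $\limsup\xi(t)=1$ on every path. The proof above uses the monotonicity of the counts instead, so Theorem 1 holds as originally stated.
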